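# Long-Memory Adam on Smooth Convex Objectives: Sharp Heavy-Tail Exponents and a Phase Transition at $p=\sqrt5-1$ in Dimensions $d\ge3$

Claude

*Autonomous unpublished manuscript*

## Abstract

Under noise with a finite $p$-th moment, Adam with $\beta_2=1-1/T$ and a tuned constant stepsize makes the average squared gradient vanish uniformly over smooth objectives exactly when $p>6/5$ (Jin et al., 2026). We determine how far convexity upgrades this to a guarantee on function values. We keep their algorithm, with fixed momentum, fixed damping, a fixed positive initial accumulator, and no projection or bias correction. We take $1<p<2$ and convex $1$-smooth objectives with a minimizer within unit distance of the start.

For separable objectives the threshold remains $6/5$. For general convex objectives in any fixed dimension $d\ge3$, it rises to $\sqrt5-1$. The worst-case optimality gap of the averaged iterate at the best constant stepsize is then $T^{-e(p)_++o(1)}$, where
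$$e(p)=\min\Big\{\frac{p^2+2p-4}{4p},\ \max\Big\{\frac{p-1}{3},\ \frac{2p^2-p-2}{4p}\Big\}\Big\}.$$
For $p<\sqrt5-1$, every large horizon and every stepsize admit an instance with a constant gap. The main construction is a sum of squared hinges in $\mathbb R^3$, on which a bounded number of outliers reduces Adam's effective horizon from $T$ to about $T^{p/2}$.

## 1 Introduction

Heavy-tailed gradient noise has been measured in several deep learning tasks and proposed as a reason for Adam's success (Şimşekli et al., 2019; Zhang et al., 2020). The usual model bounds only a conditional moment of order $p<2$. In this model, Jin et al. (2026) found the worst-case stationarity rate of coordinatewise Adam with memory $\beta_2=1-1/T$. It tends to zero if and only if $p>6/5$, in every fixed dimension, and their hard instances are one-dimensional.

On a convex problem one wants a small optimality gap. Since $f(x)-f_*\le\|\nabla f(x)\|\,\|x-x_*\|$, their theorem would supply one for all $p>6/5$ if the iterates stayed near a minimizer. The difficulty is that Adam contracts distances only in its current diagonal metric, and each outlier changes that metric. An iterate can therefore move far from a minimizer while the objective decreases.

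We show that this effect changes both the rate and the threshold. Our construction is a *relay*: two coordinates take turns carrying the error, and an outlier slows each one just after it receives that error. A third coordinate makes the repeated exchange compatible with convexity.

All results below concern the parameter setting of Section 2.2, constant stepsizes, $1<p<2$, and smooth convex objectives with unit initial distance.

- **The relay.** In dimension three, for every $\delta>0$ and all sufficiently small stepsizes $\gamma$, conditionally symmetric noise can keep the gap at order $\min\{1,1/(\gamma T^{p/2+\delta})\}$ with constant probability.
- **Upper bound.** In every fixed dimension, for $p>\sqrt5-1$, an explicit stepsize gives expected gap $O(T^{-e(p)}\log^2T)$. No bound on the iterates or gradients is assumed. For separable objectives and $p>6/5$, the exponent improves to $(5p-6)/(4p)$.
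- **Matching lower bounds.** Neither exponent can be improved by any constant stepsize, for $d\ge3$ and $d\ge1$ respectively. The instances may depend on the horizon and the stepsize. Thus, for $d\ge3$ and $6/5<p<\sqrt5-1$, Adam has a vanishing uniform stationarity guarantee but no vanishing uniform optimality guarantee.

## 2 Problem Setup

We minimize $f:\mathbb R^d\to\mathbb R$ using $g_t=\nabla f(x_t)+\xi_t$. The symbol $\mathbb E_t$ denotes expectation given the history before query $t$, which determines $x_t$.

### 2.1 Adaptive Moment Estimation (Adam)

Starting from $m_{-1}=0$ and $v_{-1}=v\mathbf 1$, the method computes, for $0\le t<T$,
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$
$$D_t=\sqrt{v_t}+\epsilon,\qquad x_{t+1}=x_t-\gamma\, m_t/D_t .$$
Vector operations act on each coordinate. This is the form of Adam (Kingma & Ba, 2015) analyzed by Jin et al. (2026).

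### 2.2 Parameter settings

We take $\beta_2=1-1/T$. The parameters $\beta_1\in[0,1)$, $v>0$, $\epsilon\ge0$, $\sigma>0$, $p\in(1,2)$ and $d$ do not vary with $T$. The stepsize $\gamma>0$ may depend on all of them and on $T$.

### 2.3 Technical assumptions

**Assumption 1 (Objective).** The function $f$ is convex, its gradient is $1$-Lipschitz, and it has a minimizer $x_*$ with $\|x_0-x_*\|\le1$.

**Assumption 2 (Noise).** Almost surely, $\mathbb E_t\xi_t=0$ and $\mathbb E_t\|\xi_t\|^p\le\sigma^p$ for every $t$.

An *instance* consists of an objective, a starting point and a rule for the conditional noise laws. These are chosen before the run and satisfy both assumptions. An instance is *separable* if $f(x)=\sum_if_i(x_i)$. Every one-dimensional instance is separable.

**Performance measure.** Put $F=f-f(x_*)$ and $\bar x_T=T^{-1}\sum_{t<T}x_t$. We study
$$\mathcal R_T=\inf_{\gamma>0}\ \sup_{\text{instances}}\ \mathbb E F(\bar x_T).$$
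The quantity $\mathcal R_T^{\rm sep}$ restricts the supremum to separable instances.

## 3 Main Results

Two scales govern the results:
$$N=T^{p/2},\qquad B=T^{1/p-1/2},\qquad\text{so that }T/N=B^p .$$
Within $n$ steps, the noise can produce an outlier of size $n^{1/p}$ with constant probability. Such an outlier raises a denominator to about $n^{1/p}/\sqrt T$. Hence $N$ is the time the noise needs to change a denominator by a constant factor, and $B$ is the size that a denominator can reach by time $T$. Define
$$\Psi(\gamma)=\frac1{\gamma N}+\gamma B^2+\min\Big\{\gamma^2T,\frac{\gamma BT}{N}\Big\},\qquad \Psi_{\rm sep}(\gamma)=\frac{B}{\gamma T}+\gamma B^2. \tag{1}$$

### 3.1 The relay method

In one dimension, outliers can slow Adam by a factor of about $B$, which leaves $T/B$ effective steps. The relay leaves only about $N=T/B^p$. Its objective is
$$f(x)=\frac\eta2\sum_{k=0}^K\ell_k(x)_+^2,\qquad \ell_k(x)=\frac{x_{i(k)}}{W_k}-\frac{x_{i(k+1)}}{W_{k+1}}-\frac{x_3}{Z_k}, \tag{2}$$
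where $i(k)=1$ for odd $k$ and $i(k)=2$ for even $k$. The origin is a minimizer.

In stage $k\ge1$, the form $\ell_k$ is positive because coordinate $i(k)$ is far from zero and has a large denominator. Adam reduces $\ell_k$ by increasing coordinate $i(k+1)$, which activates $\ell_{k+1}$. An outlier then slows that coordinate, and the next stage begins. Each stage lasts longer than the previous one, so the moment assumption permits a larger outlier.

Reusing a coordinate could reactivate an earlier and much steeper hinge. The third coordinate controls this. Every hinge pushes $x_3$ in the same direction, so the displacement of $x_3$ bounds the total impulse from all earlier hinges. The scales $W_k,Z_k$ make that impulse negligible for the reused coordinate.

### 3.2 Upper bound

Constants and horizon thresholds depend only on the parameters of Section 2.2, and on $\delta$ where it appears. They never depend on $\gamma$ or the instance.

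**Theorem 1 (Upper bound).** *Let $d\ge1$, let $T$ be sufficiently large, and let $0<\gamma\le\min\{T^{-1/2},B^{-2}\}$. Every instance satisfies*
$$\mathbb EF(\bar x_T)\le\frac1T\sum_{t<T}\mathbb EF(x_t)\le C\,\Psi(\gamma)\log^2T .$$
*For separable instances, $\Psi$ may be replaced by $\Psi_{\rm sep}$.*

**Proposition 2 (Stepsize optimization).** *With $e(p)$ as in the abstract, $\inf_\gamma\Psi(\gamma)\asymp T^{-e(p)}$. This order is attained at*
$$\gamma_*=\min\Big\{\frac1{B\sqrt N},\ \max\big\{(NT)^{-1/3},(BT)^{-1/2}\big\}\Big\},$$
*which lies in the range of Theorem 1 when $p\ge\sqrt5-1$. Similarly, $\inf_\gamma\Psi_{\rm sep}(\gamma)=2T^{-(5p-6)/(4p)}$ is attained at $(BT)^{-1/2}$, which lies in that range when $p\ge6/5$.*

Appendices C and D give the proofs.

### 3.3 Lower bound

**Theorem 3 (Lower bound for every stepsize).** *Fix $d\ge3$ and $\delta>0$. There is $c>0$ such that, for all sufficiently large $T$ and every $\gamma>0$, some instance satisfies*
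$$\mathbb P\Big(\min\{F(\bar x_T),F(x_T)\}\ge c\min\{1,T^{-\delta}\Psi(\gamma)\}\Big)\ge c .$$
*For every $d\ge1$, the same statement holds with $\Psi_{\rm sep}$ and a separable instance.*

Appendix E gives the proof.

**Corollary 4 (Minimax exponents).** *For fixed $d\ge3$, $\mathcal R_T=T^{-e(p)_++o(1)}$, and $\mathcal R_T=\Theta(1)$ when $p<\sqrt5-1$. For fixed $d\ge1$, $\mathcal R_T^{\rm sep}=T^{-(5p-6)_+/(4p)+o(1)}$, and $\mathcal R_T^{\rm sep}=\Theta(1)$ when $p<6/5$.*

**Comparison of the upper and lower bounds.** For $d\ge3$ the common exponent has four regimes.

| Range of $p$ | $e(p)_+$ | Term balanced against $1/(\gamma N)$ |
|---|---|---|
| $(1,\ \sqrt5-1]$ | $0$ | $\gamma B^2$ |
| $[\sqrt5-1,\ 5-\sqrt{13}]$ | $(p^2+2p-4)/(4p)$ | $\gamma B^2$ |
| $[5-\sqrt{13},\ 3/2]$ | $(p-1)/3$ | $\gamma^2T$ |
| $[3/2,\ 2)$ | $(2p^2-p-2)/(4p)$ | $\gamma BT/N$ |

Convergence requires $\gamma$ to be above roughly $T^{-p/2}$ to outrun the relay, and below $T^{1-2/p}$ to control normalization bias. These scales cross when $p^2+2p=4$, that is, at $p=\sqrt5-1$.

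## 4 Proof Sketch

### 4.1 Upper bound

**Step 1: Limited increase of the objective.** After any fixed time, bias and bounded jumps add at most about $\gamma B^2+\gamma^2T$ to the gap, up to logarithms (Lemma 7).

**Step 2: An envelope in Adam's metric.** The expected relative change of a denominator is $O(1/N)$ per step. A Moreau envelope with parameter of order $\gamma N$, taken in the current metric, decreases quickly enough to absorb this change. Its cross term is exactly unbiased (Lemma 8).

**Step 3: Two time scales.** Step 2 over the whole run gives $1/(\gamma N)+\gamma BT/N$. Step 2 over the first $N$ iterations, followed by Step 1, gives the other branch of $\Psi$.

### 4.2 Lower bound

**Step 1: A relay from the starting point.** A unit initial displacement in $x_3$ gives the term $1/(\gamma N)$ (Lemma 9(a)).

**Step 2: A relay from the minimizer.** One outlier displaces $x_3$ by about $\gamma\sqrt T$ and raises its denominator to about $B$. The relay preserves the resulting error, which gives the minimum in (1) (Lemma 9(b)).

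**Step 3: Scalar quadratics.** Skewed noise gives $\gamma B^2$ (Lemma 10). Outliers of increasing size give $B/(\gamma T)$ (Lemma 11).

## 5 Related Work

The closest work is Jin et al. (2026). We use their setting and their auxiliary-iterate identity. Their scalar constructions already use an outlier that displaces the iterate and delays its return, as well as outliers of size $t^{1/p}$ at rate $1/t$. Slowing by a stored outlier also appears in Chezhegov et al. (2025) and Yu et al. (2026). The skewed noise in Lemma 10 follows Attia & Koren (2023, Appendix B), Ou & Wang (2026, Theorem 3.8) and Jin et al. Lemmas 10 and 11 are adaptations of these ideas. To our knowledge, the relay and the exponents for $d\ge3$ are new.

For nonconvex stationarity, Liu (2026) proves convergence of AdaGrad for $p>4/3$, and Jiang (2026) finds the threshold $6/5$ on fixed instances with i.i.d. noise. The Hölder step in Lemma 6 also appears in Jiang's equation (16). Kim & Fan (2026) obtain sharp rates by tuning the damping coordinatewise, which lies outside our parameter family.

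For convex objectives, Reddi et al. (2018) give failures of Adam with fixed $\beta_2$. Traoré & Pauwels (2021) prove convergence of noiseless AdaGrad under smoothness. Besançon & Le (2026) give a divergent example in $\mathbb R^3$ under generalized smoothness. The AdaGrad lower bounds of Ou & Wang (2026) are one-dimensional and have finite variance.

With heavy tails, scalar AdaGrad is optimal on bounded domains (Liu, 2025). Clipped SGD attains $T^{-(p-1)/p}$ up to logarithms, with high probability, on smooth convex problems (Sadiev et al., 2023). Both exponents in Corollary 4 are strictly smaller than $(p-1)/p$. The use of a Moreau envelope as a potential is due to Davis & Drusvyatskiy (2019), and Alacaoglu et al. (2021) use it in an adaptive metric.

## 6 Conclusion

In the setting of Section 2, the stationarity threshold $6/5$ carries over to function values for separable convex objectives. For general convex objectives in dimension at least three, the threshold is $\sqrt5-1$. Our bounds identify the polynomial exponents and leave the subpolynomial factors open, including the behavior exactly at the thresholds. For nonseparable objectives in dimension two, they only place the threshold in $[6/5,\sqrt5-1]$.

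## A Quantifiers and Notation

The horizon $T$ is always sufficiently large. Constants $c,C>0$ may change between lines and may also depend on a moment order $r$. Every $o(1)$ is uniform in $\gamma$. We write $\|w\|_D^2=\sum_iD_iw_i^2$, and $\|X\|_r$ for the $L^r$ norm of a random variable.

If $\varphi\ge0$ has an $L$-Lipschitz gradient, the descent inequality gives
$$\|\nabla\varphi\|^2\le2L\varphi,\qquad \varphi(y)\le2\varphi(y')+L\|y-y'\|^2. \tag{3}$$
Subadditivity of $u\mapsto u^{p/2}$ gives
$$\Big\|\Big(\sum_{t<n}\|\xi_t\|^2\Big)^{1/2}\Big\|_p\le\sigma n^{1/p}. \tag{4}$$

We use two results of Burkholder (1973, Theorems 21.1 and 16.1). For $r\ge1$, martingale differences $X_t$, and nonnegative variables $Y_t$,
$$\Big\|\max_n\Big|\sum_{t<n}X_t\Big|\Big\|_r\le C_r\Big\|\Big(\sum_t\mathbb E_tX_t^2\Big)^{1/2}+\max_t|X_t|\Big\|_r,\qquad \Big\|\sum_t\mathbb E_tY_t\Big\|_r\le C_r\Big\|\sum_tY_t\Big\|_r. \tag{5}$$

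## B Momentum Reduction

Put $\kappa=\beta_1/(1-\beta_1)$, $\zeta_t=\gamma m_{t-1}/D_{t-1}$ and $z_t=x_t-\kappa\zeta_t$. Define, coordinatewise,
$$Q_t=\frac{g_t^2}{Tv_t}\in[0,1],\qquad a_t=v+\frac1T\sum_{s\le t}g_s^2,\qquad D_t^\circ=\sqrt{\beta_2v_{t-1}}+\epsilon .$$
Parts (i)–(iv) below are essentially Lemma 1 of Jin et al. (2026).

**Lemma 5 (Pathwise estimates).** *On every path, for $0\le t<T$, $-1\le s\le t$ and $0\le n\le T$:*

*(i) $a_t/4\le v_t\le a_t$, $\ D_t\ge D_t^\circ\ge\sqrt v/2$, and $D_s\le2D_t$.*

*(ii) $1-D_t^\circ/D_t\le Q_t$ and $D_{t-1}\le(1+2/T)D_t^\circ$. Hence $|1-D_{t-1}/D_t|\le\min\{1,Q_t+2/T\}$.*

*(iii) $z_{t+1}-z_t=-\gamma g_t/D_t+\chi_t$, where $\chi_t=\kappa(1-D_{t-1}/D_t)\zeta_t$.*

*(iv) $|g_t|/D_t\le\sqrt{TQ_t}$, $\ |\zeta_{t+1}|\le2\gamma\sqrt T$, and $\sum_{t\le T}\|\zeta_t\|^2\le4\gamma^2T\sum_{t,i}Q_{t,i}$.*

*(v) $\sum_{t<n}Q_{t,i}\le4\log(a_{n-1,i}/v)$, and*
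$$\sum_{t<n}\big(\|\zeta_t\|_{D_{t-1}}^2+\gamma^2\|g_t\|^2_{1/D_t}\big)\le12\gamma^2T\sum_i\sqrt{a_{n-1,i}} .$$

*Proof.* Part (i) follows by unrolling $v_t$ and using $\beta_2^T\ge1/4$. For (ii), use $D_t^\circ/D_t\ge\sqrt{1-Q_t}$ and $\beta_2^{-1/2}\le1+2/T$. For (iii), expand
$$z_{t+1}=x_t-\frac{\zeta_{t+1}}{1-\beta_1}=x_t-\frac{\gamma g_t}{D_t}-\kappa\frac{D_{t-1}}{D_t}\zeta_t.$$

Jensen's inequality gives $m_t^2\le(1-\beta_1)\sum_{s\le t}\beta_1^{t-s}g_s^2$. Dividing by $D_t^2$ and using (i) proves (iv). Dividing by $D_t$ gives $\sum_{t<n}\|\zeta_t\|^2_{D_{t-1}}\le2\gamma^2\sum_{t<n}\|g_t\|^2_{1/D_t}$. Finally, $Q_t\le4(a_t-a_{t-1})/a_t$ and $g_t^2/D_t\le2T(a_t-a_{t-1})/\sqrt{a_t}$. Comparison with integrals proves (v). ∎

For $\gamma\le1$, part (iv) gives $\|\nabla f(x_t)\|\le\|x_t-x_*\|\le CT^{3/2}$. By (4), $\mathbb E\sqrt{a_{T-1,i}}\le CT^{3/2}$, so $\mathbb P(\log a_{T-1,i}>3\log T+u)\le Ce^{-u/2}$. Put
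$$q_{t,i}=\mathbb E_tQ_{t,i},\qquad S=1+\sum_{t,i}Q_{t,i},\qquad \bar S=1+\sum_{t,i}q_{t,i}.$$
Part (v) and (5) then give
$$\|S\|_r+\|\bar S\|_r\le C_r\log T\qquad(r\ge1). \tag{6}$$

## C Proof of the Upper Bound

### C.1 Normalization bias

Let $\bar D_{t,i}=\sqrt{\beta_2v_{t-1,i}+(\partial_if(x_t))^2/T}+\epsilon$.

**Lemma 6.** *With $h=\partial_if(x_t)$,*
$$\mathbb E_t\frac{h\,g_{t,i}}{D_{t,i}}\ge\frac{h^2}{4\bar D_{t,i}}-Cq_{t,i}^{2-2/p}.$$

*Proof.* Drop the indices and assume $h\ge0$ by symmetry.

Suppose $h\ge4\sigma$. The map $\psi(y)=y/(\sqrt{\beta_2v_{t-1}+y^2/T}+\epsilon)$ is odd and increasing, and $\psi(y)/y$ decreases on $(0,\infty)$. We claim that
$$\psi(h+\xi)\ge\psi(h)(1-2|\xi|/h).$$
This is clear for $\xi\ge0$. For $-h\le\xi<0$, use $\psi(h+\xi)\ge\psi(h)(h+\xi)/h$. For $\xi<-h$, use $\psi(h+\xi)\ge-\psi(|\xi|)\ge-\psi(h)|\xi|/h$. Since $\mathbb E_t|\xi|\le\sigma$, we obtain $\mathbb E_t\psi(g)\ge h/(2\bar D)$.

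Suppose $h<4\sigma$. Since $Q\le\sqrt Q\le2|g|/\sqrt{Tv}$, we have $q\le1/2$ for large $T$. Hölder's inequality and $Q\le1$ give $\mathbb E_t|\xi|Q\le\sigma q^{1-1/p}$. By Lemma 5(ii),
$$\mathbb E_t\frac{hg}{D}\ge\frac{h^2-h\,\mathbb E_t|g|Q}{D^\circ}\ge\frac{h^2/2-h\sigma q^{1-1/p}}{D^\circ}\ge\frac{h^2/4-\sigma^2q^{2-2/p}}{D^\circ}.$$
Now use $\sqrt v/2\le D^\circ\le\bar D$. ∎

### C.2 Martingale control

**Lemma 7 (Limited increase).** *Let $\gamma\le1$. Let $\varphi\ge0$ have an $L$-Lipschitz gradient, and suppose $\partial_i\varphi(x)$ lies between $0$ and $\partial_if(x)$ for all $x$ and $i$. For deterministic $n<T$, put*
$$M=\max_{n\le t\le T}\varphi(x_t),\qquad \mathcal A=\gamma\sum_{t=n}^{T-1}\sum_i\frac{\partial_i\varphi(x_t)\,\partial_if(x_t)}{\bar D_{t,i}} .$$
*Then, for every $r\ge1$,*
$$\|M+\mathcal A\|_r\le C_r\big(\|\varphi(x_n)\|_r+(\gamma B^2+L\gamma^2T)\log^2T\big).$$

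*Proof.* Put $\omega=L\gamma^2T$ and $Y_t=\gamma\langle\nabla\varphi(x_t),g_t/D_t\rangle$. Smoothness and Lemma 5(ii)–(iii) give
$$\varphi(z_{t+1})\le\varphi(z_t)-Y_t+\|\nabla\varphi(x_t)\|\,\|\chi_t\|+CL\big(\|\zeta_t\|^2+\gamma^2\|g_t/D_t\|^2\big).$$
The last term sums to at most $C\omega S$. Since $\sum_t\|\chi_t\|\le C\gamma\sqrt T S$, inequality (3) shows that the preceding term sums to at most $C\sqrt{\omega M}\,S$.

Apply Lemma 6 to $\mathbb E_tY_t$, multiplying in each coordinate by $\partial_i\varphi/\partial_if\in[0,1]$. Coordinates with $\partial_if=0$ contribute nothing. By concavity, the errors satisfy
$$\sum_{t,i}q_{t,i}^{2-2/p}\le(dT)^{2/p-1}\Big(\sum_{t,i}q_{t,i}\Big)^{2-2/p}\le CB^2\bar S .$$
Sum from $n$ to each endpoint, and pass between $z_t$ and $x_t$ using (3) and Lemma 5(iv). This yields
$$M+\mathcal A\le C\big(\varphi(x_n)+\gamma B^2\bar S+\omega S+\sqrt{\omega M}\,S+X\big),$$
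where $X$ is the largest absolute partial sum of $Y_t-\mathbb E_tY_t$, starting at $n$.

These differences are bounded by $C\sqrt{\omega M}$, and their conditional variances sum to at most $2\omega M\bar S$. By (5), (6) and Cauchy–Schwarz,
$$\|M+\mathcal A\|_r\le C\Big(\|\varphi(x_n)\|_r+(\gamma B^2+\omega)\log T+\sqrt{\omega\|M\|_r}\,\log T\Big).$$
The variable $M$ is bounded for each $T$, so Young's inequality absorbs the last term. ∎

In the range of Theorem 1, the choice $\varphi=F$ and $n=0$ gives
$$\big\|\max_{t\le T}F(x_t)\big\|_r\le C_r\log^2T\qquad(r\ge1). \tag{7}$$

### C.3 The envelope in the adaptive metric

**Lemma 8.** *In the range of Theorem 1, every integer $n\in[N,T]$ satisfies*
$$\frac1n\sum_{t<n}\mathbb EF(x_t)\le C\,\Xi,\qquad \Xi:=\frac{1+\gamma^2\sqrt T\,n^{1/p}}{\gamma N}.$$

*Proof.* Let $\tau$ be the first $t$ with $F(x_t)>T/N$, or $T$ if there is none. The event $\{t<\tau\}$ is known before query $t$. Since $T/N$ is a positive power of $T$, (7) with a large $r$ gives
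$$\mathbb E[F(x_t)\mathbf 1_{t\ge\tau}]\le1/T\le\Xi\qquad(t<T).$$
It remains to treat $t<\tau$.

Put $\Delta_i=|D_{t,i}-D_{t-1,i}|$. Comparing both denominators with $D_{t,i}^\circ$ gives
$$\Delta_i\le\frac{2D_{t-1,i}}T+C\min\Big\{\frac{|g_{t,i}|}{\sqrt T},\frac{g_{t,i}^2}T\Big\}\le\frac{2D_{t-1,i}}T+C\Big(\frac{\|\nabla f(x_t)\|^2}T+\frac{|\xi_{t,i}|^p}{N}\Big).$$
For $t<\tau$ we have $\|\nabla f(x_t)\|^2\le2T/N$. Hence there is a constant $C_0$ with
$$\mathbb E_t\Delta_i\le C_0D_{t-1,i}/N. \tag{8}$$

Set $\rho=\gamma N/(4C_0)$ and
$$V_t=\min_u\Big\{F(u)+\frac1{2\rho}\|z_t-u\|_{D_{t-1}}^2\Big\}.$$
The minimizer $u_t$ is known before query $t$. Write $w=z_t-u_t$ and $G_t=F(z_t)-F(u_t)$. Comparison with $u=z_t$ shows that $G_t\ge\|w\|^2_{D_{t-1}}/(2\rho)$.

By Lemma 5, $|D_{t,i}\chi_{t,i}|=\kappa\Delta_i|\zeta_{t,i}|$ and $\Delta_i\le D_{t,i}$. Expanding the square therefore gives
$$\|z_{t+1}-u_t\|^2_{D_t}\le\|w\|^2_{D_{t-1}}-2\gamma\langle w,g_t\rangle+\sum_i\Delta_i(2w_i^2+3\kappa^2\zeta_{t,i}^2)+2\gamma^2\|g_t\|^2_{1/D_t}.$$
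Convexity between $x_t$ and $u_t$, and smoothness between $x_t$ and $z_t$, give
$$\mathbb E_t\langle w,g_t\rangle=\langle w,\nabla f(x_t)\rangle\ge G_t-\tfrac12\kappa^2\|\zeta_t\|^2 .$$
Use $u_t$ as a candidate in $V_{t+1}$, and apply (8) and $\gamma/\rho=4C_0/N$. For $t<\tau$,
$$\mathbb E_tV_{t+1}\le V_t-\frac{2C_0}NG_t+\frac C\rho\,\mathbb E_t\big(\|\zeta_t\|^2_{D_{t-1}}+\gamma^2\|g_t\|^2_{1/D_t}\big). \tag{9}$$

Lemma 5(v) and (4) give
$$\mathbb E\sum_{t<n\wedge\tau}\big(\|\zeta_t\|^2_{D_{t-1}}+\gamma^2\|g_t\|^2_{1/D_t}\big)\le C\gamma^2T\Big(1+\sqrt{\frac nN}+\frac{n^{1/p}}{\sqrt T}\Big)\le C\gamma^2\sqrt T\,n^{1/p}. \tag{10}$$
The last step uses $n^{1/p}/\sqrt T=(n/N)^{1/p}$ and $n\ge N$. Also $V_0\le C/\rho$, by taking $u=x_*$. Summing (9) yields
$$\mathbb EV_{k\wedge\tau}+\frac{2C_0}N\,\mathbb E\sum_{t<k\wedge\tau}G_t\le C\Xi\qquad(k\le n).$$
Finally, (3) gives $F(x_t)\le2(V_t+G_t)+\kappa^2\|\zeta_t\|^2$. Sum this over $t<n\wedge\tau$, divide by $n\ge N$, and use (10) for the last term. ∎

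### C.4 Proof of Theorem 1

Lemma 8 with $n=T$ bounds the average gap by $C(1/(\gamma N)+\gamma BT/N)$.

For a second bound take $n=\lceil N\rceil$. Since $\gamma^2T\le1$, the first $n$ expected gaps average to at most $C/(\gamma N)$. Some deterministic $t_0<n$ therefore has $\mathbb EF(x_{t_0})\le C/(\gamma N)$. Lemma 7 from time $t_0$, with $\varphi=F$ and $r=1$, bounds every later expected gap by
$$C\big(1/(\gamma N)+(\gamma B^2+\gamma^2T)\log^2T\big).$$
Taking the smaller of the two bounds proves the general claim.

Now let $f$ be separable. Put $\rho=\gamma T/B$ and $\varphi(x)=\min_u\{F(u)+\|x-u\|^2/(2\rho)\}$. This envelope has a $(1/\rho)$-Lipschitz gradient, and its minimizer $u$ satisfies $\nabla\varphi(x)=(x-u)/\rho=\nabla f(u)$. Monotonicity of $f_i'$ places $f_i'(u_i)$ between $0$ and $f_i'(x_i)$. Since $\varphi(x_0)\le1/(2\rho)$ and $\gamma^2T/\rho=\gamma B$, Lemma 7 gives
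$$\|M+\mathcal A\|_r\le C_r\Psi_{\rm sep}(\gamma)\log^2T.$$

Convexity gives $F(x)\le\varphi(x)+\rho\langle\nabla f(x),\nabla\varphi(x)\rangle$. Hence
$$\frac1T\sum_{t<T}F(x_t)\le M+\mathcal A\,\frac{\max_{t,i}\bar D_{t,i}}B .$$
By (4) and (7), $\|\max_{t,i}\bar D_{t,i}\|_p\le C(\log T+B)\le CB$. Hölder's inequality with $r=p/(p-1)$ completes the proof. ∎

## D Proofs of Proposition 2 and Corollary 4

The function $I(\gamma)=\max\{\gamma B^2,\min\{\gamma^2T,\gamma BT/N\}\}$ is increasing, and $\gamma_*$ solves $I(\gamma)=1/(\gamma N)$. Thus $\Psi\ge1/(\gamma_*N)$ everywhere, and $\Psi(\gamma_*)\le3/(\gamma_*N)$. Moreover,
$$\frac1{\gamma_*N}=\max\Big\{\frac B{\sqrt N},\ \min\Big\{\Big(\frac T{N^2}\Big)^{1/3},\frac{\sqrt{BT}}N\Big\}\Big\}=T^{-e(p)} .$$
Since $B^2\ge T/N$, we have $\gamma_*\le1/(B\sqrt N)\le T^{-1/2}$. If $p\ge\sqrt5-1$, then $B\le\sqrt N$, so also $\gamma_*\le B^{-2}$.

The minimum of $\Psi_{\rm sep}$ is $2\sqrt{B^3/T}$. Its minimizer $(BT)^{-1/2}$ is at most $T^{-1/2}$, and it is at most $B^{-2}$ exactly when $p\ge6/5$. This proves Proposition 2.

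Call the three entries of $e(p)$, in order, $e_1,e_2,e_3$. The table in Section 3.3 follows from
$$e_1-e_2=-\frac{p^2-10p+12}{12p},\qquad e_2-e_3=\frac{(3-2p)(p+2)}{12p},\qquad e_1-e_3=\frac{(p-1)(2-p)}{4p}.$$

For Corollary 4, combine Proposition 2 with Theorems 1 and 3, and let $\delta\downarrow0$. Below either threshold, a small fixed $\delta$ makes the lower bound constant. The stepsize $T^{-3/2}$ always gives a bounded gap, by Lemma 5(iv). ∎

## E Proof of the Constructive Lower Bound

### E.1 Shocks and their displacement

Put $\alpha=\min\{1,\sigma^p\}$. A *window with amplitude $H$ and rate $1/n$* in coordinate $i$ is an interval of steps with the following noise rule. Until the first nonzero value, $\xi_{t,i}$ equals $H$ or $-H$ with probability $\alpha/(2n)$ each, and is zero otherwise. All other noise in the interval is zero. This rule satisfies Assumption 2 when $H^p\le n$. We call the nonzero value a *shock*. A window containing at least $cn$ steps produces a shock of a prescribed sign with probability at least $(1-e^{-\alpha c})/2$.

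Split $m_t=\bar m_t+\tilde m_t$ into the moving averages of $\nabla f(x_s)$ and of $\xi_s$. Then
$$x_{t+1}=x_t-\gamma\bar m_t/D_t+J_t,\qquad J_t=-\gamma\tilde m_t/D_t .$$
Suppose the true gradient at a shock time $s$ is bounded by a constant. For large $T$ and all $t\ge s$,
$$|\xi_{s,i}|\le\sqrt TD_{s,i}+C\le4\sqrt TD_{t,i}.$$
Summing the geometric momentum weights gives the following fact.

**(S)** *Such a shock contributes to $J_{t,i}$ with the sign opposite to its own. Its contributions have total absolute value at most $4\gamma\sqrt T$.*

### E.2 The relay

**Lemma 9.** *Fix $\delta>0$ and let $\gamma\le B^{-2}$. Consider either of the following cases:*

*(a) $\gamma\le T^{-1/2}$ and $(Z,\Gamma)=(1,1)$;*

*(b) $(Z,\Gamma)=(\gamma\sqrt T,B)$.*

*There is an instance in $\mathbb R^3$ on which, with probability at least $c$,*
$$\min\{F(\bar x_T),F(x_T)\}\ge c\min\Big\{1,\ Z^2,\ \frac{\Gamma Z^2}{\gamma NT^\delta}\Big\}.$$

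*Proof.* In both cases $\gamma\sqrt T\le Z$.

**Step 1: The objective.** Put $A=T^{\delta/2}$, $K=\lceil2/\delta\rceil$ and
$$\eta=\frac1{3(K+1)}\min\Big\{1,Z^2,\frac{\Gamma Z^2}{\gamma NT^\delta}\Big\}.$$
Define time scales, denominator levels and length scales by
$$n_k=\frac{\Gamma Z^2}{\gamma\eta}A^k,\qquad \Lambda_k=A^{\frac2p\lfloor\frac{k-1}2\rfloor},\qquad W_k^2=\frac{\gamma\eta\,n_{k-1}}{\Lambda_k},\qquad Z_k^2=\frac{\gamma\eta\,n_k}{\Gamma}.$$
Then $\Lambda_1=\Lambda_2=1$ and $Z_0=Z$. For $k\ge0$,
$$n_k\ge NA^{k+2},\quad \Lambda_{k+2}=A^{2/p}\Lambda_k,\quad W_{k+2}=A^{1-1/p}W_k,\quad Z_{k+1}=\sqrt A\,Z_k,\quad W_k,Z_k\ge Z. \tag{11}$$

Let $f$ be given by (2). It is convex and nonnegative, with $f(0)=0$. Its gradient has Lipschitz constant at most $3(K+1)\eta/Z^2\le1$, and $\sqrt f$ has Lipschitz constant at most $C\sqrt\eta/Z$. Start at $(0,0,-1)$ in case (a) and at the origin in case (b). Assumption 1 holds in both cases.

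**Step 2: The noise.** The noise is zero outside the windows described here.

In case (a), set $b_0=0$. In case (b), use the first $\lfloor T/8\rfloor$ steps as a window in coordinate $3$, with amplitude $T^{1/p}=\sqrt TB$ and rate $1/T$. Require a positive shock. The window ends at that shock, and $b_0$ is the next step. The iterate stays at the origin until the shock, and then $x_{b_0,3}\le-(1-\beta_1)Z/2$. In both cases,
$$\ell_0(x_{b_0})\ge\mu_0:=(1-\beta_1)/2,\qquad x_{b_0,1}=x_{b_0,2}=0 .$$

Step 5 will fix constants $\tau_0,\dots,\tau_K\in(0,1]$ that do not depend on $T$ or $\gamma$. Let $k_*$ be the first $k$ with $\tau_kn_k\ge T$. It exists because $n_K\ge NT$.

Stage $k$ begins at step $b_k$. For $k<k_*$, place a window in coordinate $i(k+1)$ on the steps
$$\tau_kn_k/16\le t-b_k\le\tau_kn_k/8,$$
with amplitude $\sqrt T\Lambda_{k+3}$ and rate $1/n_k$. This is admissible because $(\sqrt T\Lambda_{k+3})^p\le NA^{k+2}\le n_k$. Require a negative shock. The window ends at that shock, and $b_{k+1}$ is the next step. Stage $k_*$ has no noise and ends at $b_{k_*+1}=T$.

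If any requirement fails, all later noise is zero. There are at most $K+1$ windows, so all requirements are met with probability at least $c$. We work on this event from now on. Stage $k$ contains at most $\tau_kn_k$ updates. Since $n_{k+1}/n_k\to\infty$,
$$b_{k_*}\le T/8+(1+o(1))T/8\le T/3.$$

**Step 3: An energy bound.** Put $P_t=\gamma\|\bar m_t\|^2_{1/D_t}$, with $P_{-1}=0$, and $x_t'=x_t-\gamma\bar m_t/D_t$. We have $\nabla f(x_t)=\bar m_t+\kappa(\bar m_t-\bar m_{t-1})$. Together with Lemma 5(ii), this gives
$$\gamma\langle\nabla f(x_t),\bar m_t/D_t\rangle\ge P_t+\tfrac\kappa2\big(P_t-(1+2/T)P_{t-1}\big).$$
Also $\frac12\|x_t'-x_t\|^2\le\gamma P_t/\sqrt v\le P_t/4$, because $\gamma\le B^{-2}\to0$. For $T\ge4\kappa$, smoothness therefore yields
$$f(x_t')+(\tfrac\kappa2+\tfrac34)P_t\le f(x_t)+(\tfrac\kappa2+\tfrac14)P_{t-1}.$$

Define $U_t=f(x_t)+(\frac\kappa2+\frac14)P_{t-1}+\frac12\sum_{s<t}P_s$. Since $x_{t+1}=x_t'+J_t$, the Lipschitz bound for $\sqrt f$ gives
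$$\sqrt{U_{t+1}}\le\sqrt{U_t}+C\sqrt\eta\,\|J_t\|/Z,\qquad U_0\le\eta .$$
As long as the earlier gradients are bounded, (S) gives $\sum_{s\le t}\|J_s\|\le4(K+1)Z$. Then $U_{t+1}\le C\eta$, with $C$ independent of that gradient bound, and (3) bounds the next gradient. By induction,
$$\|\nabla f(x_t)\|\le C\quad\text{for all }t,\qquad \sum_{t<T}P_t\le C\eta. \tag{12}$$

**Step 4: Upper bounds on motion.** By (12) and Lemma 5(i), each denominator is comparable to $1+H/\sqrt T$, where $H$ is the largest shock magnitude so far in its coordinate. In stage $k$, therefore,
$$D_{t,i(k)}\asymp\Lambda_{k+2},\qquad D_{t,i(k+1)}\asymp\Lambda_{k+1},\qquad D_{t,3}\asymp\Gamma. \tag{13}$$
The only exception is the shock that ends the stage, at which $D_{t,i(k+1)}$ is larger.

By Cauchy–Schwarz and (12), $\sum_t\gamma|\bar m_{t,i}|/D_{t,i}\le C(\eta\sum_t\gamma/D_{t,i})^{1/2}$ on any interval. Hence
$$\sum_{t\in\text{stage }k}\frac{\gamma|\bar m_{t,i}|}{D_{t,i}}\le C_1\sqrt{\tau_k}\times\begin{cases}W_k,&i=i(k),\\ W_{k+1},&i=i(k+1),\\ Z_k,&i=3.\end{cases} \tag{14}$$
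The first case uses $\gamma\eta n_k/\Lambda_{k+2}=A^{1-2/p}W_k^2\le W_k^2$. The constant $C_1\ge1$ and the constants in (13) do not depend on the $\tau_j$.

Sum (14) over the stages, and add the shock displacements, which total at most $CZ$. For all $t\le b_{k+1}$,
$$|x_{t,i(k)}|\le CW_k,\qquad|x_{t,i(k+1)}|\le CW_{k+1},\qquad|x_{t,3}|\le CZ_k .$$
Fix $k$, and write $i=i(k+1)$ and $y_t=x_{t,i}/W_{k+1}$. These bounds for $k$ and $k-1$, together with (11), give
$$\ell_{k+1}(x_t)=y_t+o(1),\qquad \ell_j(x_t)=o(1)\ \ (j\ge k+2)\qquad\text{for }t\le b_{k+1},$$
$$y_t=o(1)\qquad\text{for }t\le b_k. \tag{15}$$
For $k=0$, the last statement holds because $y_t=0$ up to time $b_0$.

**Step 5: Passing the error to the next hinge.** Suppose $\ell_k(x_{b_k})\ge\mu_k$ for a constant $\mu_k\in(0,1]$. Choose $\tau_k=(\mu_k/(16C_1))^2$.

Earlier shocks move coordinate $i(k)$ upward and coordinate $3$ downward, and both movements increase $\ell_k$. Coordinate $i$ has had no earlier shock if $k\le1$. If $k\ge2$, its earlier shocks move it by at most $CZ=o(W_{k+1})$. Thus (14) and (15) give
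$$\ell_k(x_t)\ge\tfrac34\mu_k,\qquad |y_t|\le\tfrac18\mu_k\qquad(b_k\le t<b_{k+1}). \tag{16}$$
If $k=k_*$, no new shock occurs, and (16) also holds at $t=T$.

Now let $k<k_*$. From (2),
$$-\partial_if=\eta\sum_{j-k\text{ even}}\frac{(\ell_j)_+}{W_{j+1}}-\eta\sum_{j-k\text{ odd}}\frac{(\ell_j)_+}{W_j},\qquad -\partial_3f=\eta\sum_j\frac{(\ell_j)_+}{Z_j}\ge0 .$$
Put $R=Z_k/W_{k+1}=\sqrt{\Lambda_{k+1}/\Gamma}$ and $\vartheta=A^{1/2-1/p}=o(1)$. For $j\le k-1$,
$$Z_j/W_j=\sqrt{A\Lambda_j/\Gamma}\le\vartheta R .$$
The negative terms of $-\partial_if$ with $j\le k-1$ therefore have total size at most $\vartheta R|\partial_3f|$. The remaining negative terms are controlled by (15) and (16). We obtain
$$-\partial_if(x_s)+\vartheta R|\partial_3f(x_s)|\ge\frac\eta{W_{k+1}}\times\begin{cases}\mu_k/2,&b_k\le s<b_{k+1},\\-o(1),&s<b_k.\end{cases}$$

Take the moving average of this inequality. The derivative $\partial_3f$ has constant sign, so the average of $|\partial_3f|$ equals $|\bar m_{t,3}|$. The current step has weight $1-\beta_1$. Throughout stage $k$, it follows that
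$$-\bar m_{t,i}\ge\frac{(1-\beta_1)\mu_k\eta}{4W_{k+1}}-\vartheta R|\bar m_{t,3}| .$$

Multiply by $\gamma/D_{t,i}$ and sum over the steps of the stage. By (13) and (14), the negative terms total at most
$$C\vartheta R\,\frac{\Gamma}{\Lambda_{k+1}}\,Z_k=C\vartheta W_{k+1}=o(W_{k+1}).$$
Each step before the shock contributes a positive amount of at least
$$\frac{c\mu_k\gamma\eta}{W_{k+1}\Lambda_{k+1}}=\frac{c\mu_kW_{k+1}}{n_k}.$$
Shocks move coordinate $i$ only upward. Hence there is $c_1\in(0,1]$, independent of the $\tau_j$, such that
$$y_t\ge c_1\mu_k\frac{(t-b_k-1)_+}{n_k}-o(1)\qquad(t\le b_{k+1}).$$
The shock occurs at least $\tau_kn_k/16$ steps after $b_k$. By (15),
$$\ell_{k+1}(x_{b_{k+1}})\ge\mu_{k+1}:=\frac{c_1\mu_k\tau_k}{32},\qquad \ell_{k+1}(x_t)\ge-o(1)\quad(t\le b_{k+1}). \tag{17}$$
This completes the induction. The recursion for $(\mu_k,\tau_k)$ involves only $\mu_0$, $C_1$ and $c_1$. All these constants are therefore fixed before $T$ is taken large.

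**Step 6: The output.** By (16), $\ell_{k_*}(x_t)\ge\frac34\mu_{k_*}$ for $b_{k_*}\le t\le T$. At earlier times $\ell_{k_*}(x_t)\ge-o(1)$. This follows from (17), or from $x_t=0$ if $k_*=0$. Since $\ell_{k_*}$ is linear and $b_{k_*}\le T/3$, we get $\ell_{k_*}(\bar x_T)\ge\mu_{k_*}/4$. Both $f(\bar x_T)$ and $f(x_T)$ are thus at least $\eta\mu_K^2/32$. ∎

### E.3 Two scalar quadratics

**Lemma 10 (Bias).** *If $\gamma\ge1/T$, a one-dimensional instance satisfies $\min\{F(\bar x_T),F(x_T)\}\ge c\gamma B^2$ with probability at least $1/4$.*

*Proof.* Take $f(x)=hx^2/2$ with $h=\min\{1,\sqrt v/4\}/(\gamma T)$, and $x_0=0$. Put $b=\frac\sigma2T^{1/p-1}$. Let the noise be i.i.d., equal to $-b$ with probability $1-1/T$ and to $(T-1)b$ otherwise. It is centered, and its $p$-th moment is at most $2T^{p-1}b^p\le\sigma^p$.

With probability at least $1/4$, all $T$ values equal $-b$. On this event, as long as $0\le hx_s\le b/2$, we have $(1-\beta_1)b/2\le-m_s\le b$ and $\sqrt v/2\le D_s\le C$. Hence
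$$c\gamma bt\le x_t\le2\gamma bt/\sqrt v .$$
The upper bound keeps $hx_t\le b/2$ for all $t\le T$, so these estimates hold throughout. Both gaps are at least $ch(\gamma bT)^2\ge c\gamma B^2$. ∎

**Lemma 11 (Slowing).** *Fix $\delta>0$. If $\gamma\le T^{-1/2}$, a one-dimensional instance satisfies*
$$\min\{F(\bar x_T),F(x_T)\}\ge c\min\{1,B/(\gamma T^{1+\delta})\}$$
*with probability at least $c$.*

*Proof.* Take $f(x)=\eta x^2/2$ and $x_0=1$, where $\eta=c_2\min\{1,B/(\gamma T^{1+\delta})\}$ and $c_2\le1$ is chosen below. For each $k\ge0$ with $n_k:=NT^{k\delta}<T$, use $[n_k/2,n_k]$ as a window with amplitude $n_k^{1/p}$ and rate $1/n_k$. These windows are disjoint, and there are at most $1+1/\delta$ of them. With probability at least $c$, each produces a negative shock.

On this event we show by induction that $1/2\le x_t\le C_2:=5+4/\delta$. As long as these bounds hold, the gradients are bounded. The latest shock, or the denominator floor when $t<N$, then gives
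$$D_t\ge cT^{-\delta-1/2}(t+1)^{1/p},\qquad\text{so}\qquad\sum_t\frac\gamma{D_t}\le\frac{C\gamma T^{1+\delta}}B .$$
By (S), the shocks move the iterate to the right by at most $C_2-1$ in total. The true gradients move it to the left by at most $\eta C_2\sum_t\gamma/D_t$, which is at most $1/2$ for small $c_2$. This closes the induction, and both gaps are at least $\eta/8$. ∎

### E.4 Proof of Theorem 3

Adding coordinates with zero gradient and zero noise embeds each construction in any larger dimension. It suffices to realize a largest term of the relevant expression in (1), multiplied by $T^{-\delta}$ and truncated at one. If $\gamma<1/T$, then $\gamma B^2\le1$ is dominated by the first term of either expression. Otherwise, Lemma 10 realizes $\gamma B^2$.

Consider $\Psi$. If $\gamma>B^{-2}$, Lemma 10 already gives a constant gap. If $\gamma\le B^{-2}$, Lemma 9(b) realizes $\min\{\gamma^2T,\gamma BT/N\}$. Lemma 9(a) realizes $1/(\gamma N)$ when, in addition, $\gamma\le T^{-1/2}$. When $\gamma>T^{-1/2}$, we have $\gamma^2T\ge1$ and $\gamma BT/N\ge1/(\gamma N)$, so case (b) covers that term as well.

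Consider $\Psi_{\rm sep}$. Lemma 11 realizes $B/(\gamma T)$ for $\gamma\le T^{-1/2}$. For larger $\gamma$, that term is at most $\gamma B^2$. ∎
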